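# Learning Arbitrary Mixtures of Mallows Models: A Quasi-Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of Mallows models are a standard description of heterogeneous ranking data. When every component has its own unknown dispersion, however, the known worst-case running times are exponential in the number $k$ of components. In this paper, (i) we show that any mixture of $k$ Mallows models on $n$ items can be learned to Hellinger error $\varepsilon$ in time $(nk/\varepsilon)^{O(\log(k/\varepsilon))}$, with no assumption on the centers, dispersions or weights, and with a constant-factor guarantee under misspecification; (ii) we recover the parameters in quasi-polynomial time when the components are non-degenerate and have inverse polynomial overlap. The density estimator is improper, but it can be evaluated and sampled. Our main tool is a Hoeffding inequality for Mallows models whose constant depends on neither the number of items nor the dispersion.

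## 1 Introduction

Rankings are collected in elections, surveys and recommendation systems. The model of Mallows (1957) describes them by a central ranking and a dispersion, with probabilities that decay exponentially in the number of pairs ordered differently from the center. A real population usually contains several groups, which differ both in their preferences and in how consistently they express them. This leads to mixtures in which each component has its own center and dispersion.

There are two ways to formulate learning such a mixture: recovering its components, and estimating its distribution. Liu and Moitra (2018) solved the first problem in polynomial time for every fixed $k$, and showed that it can require exponentially many samples in $k$. That obstruction does not apply to the second problem. The class has an $\varepsilon$-net of size $\exp(O(kn\log(nk/\varepsilon)))$, so polynomially many samples determine the distribution. Searching the net takes exponential time, which leaves the question: *can an arbitrary mixture of Mallows models be learned without an exponential dependence on $k$ or $n$?*

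We answer this question with a quasi-polynomial algorithm. We first locate each component up to a logarithmic divergence, treating all other components as outliers. At that accuracy, the component is close to a known Mallows model multiplied by the square of a low-degree polynomial. A single convex program then fits all of these polynomials together.

### 1.1 Related Works

Awasthi et al. (2014) gave a polynomial-time algorithm for two components, and Chierichetti et al. (2015) studied mixtures with separated centers. For a common dispersion, Mao and Wu (2022) obtained a sample complexity that is logarithmic in $n$ for fixed $k$. De et al. (2021) obtained running times with exponent $O(\log k)$ for noise models that are invariant under conjugation, a property that the Kendall distance used here lacks.

The closest work is Liu and Moitra (2018), which allows distinct unknown dispersions. It requires non-degeneracy conditions, and the exponent of its running time grows polynomially with $k$. It returns the components themselves, which our assumption-free result does not. Liu and Moitra (2023) used the Euclidean geometry of position vectors to learn one Mallows model with a small fraction of outliers. We use the same geometry when almost all the data may be outliers.

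Our approach also draws on work for Gaussian mixtures. Quasi-polynomial density estimation for spherical Gaussians was obtained by Diakonikolas and Kane (2020); see Tuan and Hiep (2026) for recent polynomial-time results. Combining coarse centers with low-degree approximation appears in Gatmiry et al. (2025). High-degree list-decodable mean estimation is due to Kothari et al. (2018) and Diakonikolas et al. (2018). Our Lemma A.1 is a variant of their algorithms, and we apply it through the certifiability theorem of Diakonikolas et al. (2025). Models of nonnegative functions with a positive semidefinite parameter are studied by Marteau-Ferey et al. (2020).

### 1.2 Outline

Section 2 describes the model and the task. Section 3 locates one component among outliers. Section 4 states the results for mixtures. Proofs are in Appendices A and B, and Appendix C lists the cited results that they use.

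### 1.3 Notations

We write $C,c$ for positive absolute constants whose values may change, and $a\lesssim b$ for $a\le Cb$. A ranking $\pi\in S_n$, with $n\ge2$, is the vector whose entry $\pi(a)$ is the position of item $a$. The Euclidean norm is $\|\cdot\|$. We set $X_{ab}(\pi)=\operatorname{sign}(\pi(b)-\pi(a))$. The Hellinger distance is $H(P,Q)=\|\sqrt P-\sqrt Q\|$, so that $H^2\le\|P-Q\|_1\le2H$. Running times count real arithmetic operations and also bound the number of samples.

## 2 Setup

### 2.1 The Mallows Model

Let $d_K(\pi,\sigma)$ be the number of pairs that $\pi$ and $\sigma$ order differently. For $\sigma\in S_n$ and $\beta\in[0,\infty]$, define
$$M_{\sigma,\beta}(\pi)=e^{-\beta d_K(\pi,\sigma)}/Z(\beta).$$
The dispersion is $e^{-\beta}$. The model is uniform at $\beta=0$ and is a point mass at $\beta=\infty$. We write $\theta=\tanh(\beta/2)$.

Two properties follow directly from the definition.

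**Sequential generation.** Given the items in the first few positions, the remaining items follow a Mallows model with the same $\beta$, centered at their order in $\sigma$. The next item is the $i$-th remaining one with probability proportional to $e^{-\beta i}$.

**Exchange.** Suppose that $a$ immediately precedes $b$ in $\sigma$. Exchanging their positions in $\pi$ changes $d_K(\pi,\sigma)$ by exactly one. Given all other positions, $a$ therefore precedes $b$ with probability $(1+\theta)/2$. In particular, exchanging $a$ and $b$ in the center changes the model by $2\theta$ in $\ell_1$ distance.

### 2.2 The Learning Task

Let $\mathcal M_k$ be the class of mixtures $\sum_{j=1}^k w_jM_{\sigma_j,\beta_j}$. We receive independent samples from an arbitrary distribution $P$ on $S_n$, and we compare our error with
$$\mathrm{OPT}_k(P)=\min_{P^\star\in\mathcal M_k}H(P,P^\star).$$
The learner knows only $n$, $k$ and the target accuracy.

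## 3 Locating a Component among Arbitrary Outliers

### 3.1 A Hoeffding Inequality for Mallows Models

The positions of different items are dependent, and the range of the dependence grows as $\beta$ decreases. Nevertheless, sums of bounded item statistics concentrate as they would under independence.

**Theorem 3.1 (Concentration, Uniformly in the Dispersion).** *Let*
$$f(\pi)=\sum_a g_a(\pi(a))+\sum_{a<b}v_{ab}X_{ab}(\pi),\qquad c_a=\max_s|g_a(s)|+\sum_{b\ne a}|v_{ab}|,$$
*where $v_{ba}=v_{ab}$. Under every Mallows model,*
$$\log\mathbb E\,e^{f-\mathbb Ef}\le C\sum_a c_a^2 .$$

Appendix A.1 contains the proof. We reveal the ranking from the top and charge the fluctuation at each step to the item chosen at that step. Each item is chosen once, so the total charge is deterministic.

### 3.2 Position Features

For $0<\beta<\infty$, let $L=\min(n,\lceil1/\beta\rceil)$, which is the scale of an item's displacement. Define
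$$\psi_m(s)=(1-|s/L-m|)_+,\qquad \psi=(\psi_0,\dots,\psi_n),\qquad z(\pi)=(\psi(\pi(a)))_{a\in[n]}.$$
Since $\|\psi(s)\|\le1$, Theorem 3.1 gives
$$\log\mathbb E\,e^{\langle u,z-\mathbb Ez\rangle}\le C\|u\|^2\quad\text{for all }u. \tag{1}$$
Under $M_{\sigma,\beta}$, block $a$ of $\mathbb Ez$ depends only on $\sigma(a)$. We denote it by $\Psi(\sigma(a))$.

**Lemma 3.2 (Separation of Feature Means).** *For all $i,j\in[n]$,*
$$\|\Psi(i)-\Psi(j)\|\ge c\min(1,\beta|i-j|).$$

Appendix A.2 contains the proof.

### 3.3 A List of Approximate Centers

Inequality (1) allows us to estimate $\mathbb Ez$ among outliers. Lemma 3.2 then converts this estimate into a ranking.

**Theorem 3.3 (List Decoding).** *Let $0<\beta<\infty$ and $0<\alpha\le1/2$ be given. Suppose that $P\ge\alpha M_{\sigma,\beta}$ on some set $E$ with $M_{\sigma,\beta}(E)\ge1/2$. In time $(n/\alpha)^{O(\log(1/\alpha))}$, one can compute from samples of $P$ a list that, with probability at least $1-\alpha$, contains a ranking $\sigma_0$ with*
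$$\beta^2\|\sigma-\sigma_0\|^2\le C\log(1/\alpha).$$

Appendix A.3 contains the proof. Nothing is assumed about the rest of $P$, which is why the other components may have arbitrary dispersions.

## 4 Learning the Mixture

### 4.1 Low-Degree Corrections

The model $M_{\sigma_0,\beta}$ may still be far from $M_{\sigma,\beta}$ in total variation. For small $\beta$, there are also too many rankings near $\sigma_0$ to enumerate. We correct the density instead of the center.

**Proposition 4.1 (Polynomial Correction).** *Suppose that $\beta^2\|\sigma-\sigma_0\|^2\le r^2$, and let $0<\varepsilon\le1/2$. There is a polynomial $p$ in the variables $X_{ab}$, of degree $O(r^2+\log(1/\varepsilon))$, such that $p^2M_{\sigma_0,\beta}$ is a distribution and*
$$H(M_{\sigma,\beta},\,p^2M_{\sigma_0,\beta})\le\varepsilon .$$

Appendix B.1 contains the proof.

### 4.2 Main Results

The algorithm has three steps.

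1. Let $\mathcal B$ consist of the positive multiples of $\varepsilon^2/n^2$ that are at most $1+\log(n/\varepsilon^2)$. For each $\beta\in\mathcal B$, apply Theorem 3.3 with $\alpha=\varepsilon^2/(100k)$. Let $\mathcal R$ collect the resulting models $M_{\sigma_0,\beta}$.
2. Let $x(\pi)$ be the vector of monomials in the $X_{ab}$ of degree at most $D=\lceil C\log(k/\varepsilon)\rceil$. Form the convex class
$$\mathcal Q=\Big\{\sum_{R\in\mathcal R}R(\pi)\,x(\pi)^\top A_R\,x(\pi)\ :\ A_R\succeq0,\ \ \sum_{R\in\mathcal R}\mathbb E_R[x^\top A_Rx]=1\Big\}.$$
3. On fresh samples, return $\widehat Q\in\mathcal Q$ that maximizes the average log-likelihood to within $\varepsilon^2$.

**Theorem 4.2 (Agnostic Learning of Mallows Mixtures).** *For every $n$, $k$, $0<\varepsilon\le1/2$ and every distribution $P$ on $S_n$, the algorithm runs in time $(nk/\varepsilon)^{O(\log(k/\varepsilon))}$. With probability at least $0.9$,*
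$$H(P,\widehat Q)\le C\,\big(\mathrm{OPT}_k(P)+\varepsilon\big).$$
*The distribution $\widehat Q$ can be evaluated and sampled within the same time bound.*

Appendix B.2 contains the proof. After rescaling $\varepsilon$, every $P\in\mathcal M_k$ is learned to error $\varepsilon$ in both Hellinger and total variation distance. Centers may coincide, weights may be arbitrarily small, and dispersions may approach $0$ or $1$ at different rates.

**Remark 4.3.** Suppose that we compete only with mixtures in which every $\beta_j$ exceeds a positive constant. The ranking $\sigma$ in Theorem 3.3 then differs from $\sigma_0$ in $O(\log(1/\alpha))$ entries. We can enumerate these entries and take $D=0$. The output becomes a mixture of Mallows models, although it may have more than $k$ components.

### 4.3 Parameter Recovery

When the components overlap little, the density estimate also reveals their parameters.

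**Theorem 4.4 (Exact Recovery of Separated Centers).** *Let $P=\sum_jw_jM_j$ with $M_j=M_{\sigma_j,\beta_j}$. Suppose that $w_j\ge\gamma$ and $\gamma\le e^{-\beta_j}\le1-\gamma$ for a given $\gamma>0$. Suppose also that*
$$\sum_\pi\min(M_i(\pi),M_j(\pi))\le(\gamma/n)^{C}\qquad(i\ne j)$$
*for a sufficiently large $C$. In time $(n/\gamma)^{O(\log(n/\gamma))}$, with probability at least $0.8$, one can recover every $\sigma_j$ exactly and every $w_j$ and $\beta_j$ to within $\gamma$, up to relabeling.*

Appendix B.3 contains the proof.

## 5 Conclusion

We have shown that arbitrary mixtures of Mallows models can be learned in quasi-polynomial time, and that the guarantee tolerates misspecification. The exponential cost of identifying their components is therefore not needed for estimating their distribution. Our algorithm uses quasi-polynomially many samples and is improper in general. Whether polynomial time is possible, and whether the output can have only $k$ components, remain open.

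## Appendix A. Omitted Proofs for Section 3

### A.1 Proof of Theorem 3.1

By continuity, assume $0<\beta<\infty$. Until Step 4, assume also that every $c_a\le1/64$.

**Step 1. Compare two choices of the next item.** Condition on a prefix of the ranking. Let $b_1,\dots,b_N$ be the remaining items in their central order, and put $\kappa_i=c_{b_i}$. The next item is $b_G$, where $p_i=\mathbb P(G=i)$ satisfies $p_{i+1}=e^{-\beta}p_i$. Let $V(i)$ be the expectation of $f$ given the prefix and $G=i$.

Fix $i<j$. The terms of $f$ involving $b_i$ or $b_j$ contribute at most $2\kappa_i+2\kappa_j$ to $|V(i)-V(j)|$. Any other item $b_l$ has the same rank among the remaining items under both choices, unless $i<l<j$. In that case its rank changes by one. By the exchange property, the expectation of $g_{b_l}$ then changes by at most $2\theta\max|g_{b_l}|$.

By Lemma C.1, the expectation of a comparison between two remaining items depends only on their rank gap. The gap changes only if exactly one of them lies between $b_i$ and $b_j$. It then changes by one, so the expectation changes by at most $2\theta$, again by the exchange property. Hence
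$$|V(i)-V(j)|\le A(i)+A(j),\qquad A(i)=2\kappa_i+B(i),\qquad B(i)=2\theta\sum_{l<i}\kappa_l .$$

**Step 2. Bound one martingale increment.** In this step, $\|\cdot\|_p$ denotes the norm of $L^2(p)$. Put $u=e^{4B}-1$. Then $u(1)=0$ and $u(i+1)=u(i)+\delta(i)$, where
$$\delta(i)=(1+u(i))(e^{8\theta\kappa_i}-1)\le16\theta\kappa_i(1+u(i)).$$
We use a Hardy-type estimate, in the spirit of Bobkov and Ledoux (1997). The relation $p_{i+1}=e^{-\beta}p_i$ gives
$$\|u\|_p\le e^{-\beta/2}(\|u\|_p+\|\delta\|_p).$$
Since $\theta\le e^{\beta/2}-1$, we obtain $\|u\|_p\le16\|\kappa\|_p+\frac14\|u\|_p$, and so $\|u\|_p\le22\|\kappa\|_p$. Therefore
$$\|e^{4A}-1\|_p=\|e^{8\kappa}u+e^{8\kappa}-1\|_p\le42\|\kappa\|_p .$$

Let $\xi=V(G)-\mathbb EV(G)$, and let $G'$ be an independent copy of $G$. Symmetrization, convexity of $\cosh$, and the inequality $\cosh y\le1+(e^y-1)^2/2$ for $y\ge0$ give
$$\mathbb Ee^{2\xi}\le\mathbb E\cosh\big(2V(G)-2V(G')\big)\le\mathbb E\cosh(4A(G))\le\exp(1000\,\mathbb E\kappa_G^2).$$

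**Step 3. Charge the chosen item.** We have $2000\kappa_G^2\le1$, and $e^{-y}\le1-y/2$ on $[0,1]$. Thus
$$\mathbb Ee^{-2000\kappa_G^2}\le\exp(-1000\,\mathbb E\kappa_G^2).$$
By Cauchy–Schwarz, $\mathbb E\exp(\xi-1000\kappa_G^2)\le1$, conditionally on every prefix. Over the $n$ steps, the increments $\xi$ sum to $f-\mathbb Ef$, and the terms $\kappa_G^2$ sum to $\sum_ac_a^2$. Iterating conditional expectations gives
$$\mathbb Ee^{f-\mathbb Ef}\le\exp\Big(1000\sum_ac_a^2\Big).$$

**Step 4. Remove the size restriction.** Write $f=f_1+f_2$, where $f_2$ collects the terms involving an item with $c_a>1/64$. Then
$$|f_2|\le\sum_{a:\,c_a>1/64}c_a\le64\sum_ac_a^2,$$
and Steps 1–3 apply to $f_1$. The theorem follows with $C=1128$. ∎

### A.2 Proof of Lemma 3.2

Take the center to be the identity, and let $i<j$. Lemma C.2, together with $|\pi(l)-l|<n$, gives
$$\mathbb P(|\pi(l)-l|\ge sL)\le3e^{-s}\qquad(s\ge0). \tag{2}$$
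It suffices to find $g=\langle u,\psi\rangle$ with $\|u\|\le C$ whose expectations at $\pi(i)$ and $\pi(j)$ differ by at least $c\min(1,\beta(j-i))$.

**Case 1: $j-i\ge10L$.** Let $g$ be the sum of the at most nine functions $\psi_m$ with $|mL-i|\le4L$. On $[n]$, it takes values in $[0,1]$, equals $1$ within distance $3L$ of $i$, and vanishes at distance at least $5L$. By (2), the two expectations differ by at least $1-3e^{-3}-3e^{-5}>0.8$.

**Case 2: $j-i<10L$.** Let $m_0=\lfloor i/L\rfloor$, let $W$ be a large absolute integer, and put
$$g(s)=(2W-|s/L-m_0-W|)_+ .$$
On $[n]$, this function equals $\langle u,\psi\rangle$ with $u_m=g(mL)$, and $\|u\|\lesssim W^{3/2}$. It is $1/L$-Lipschitz and has slope $1/L$ on $J=[(m_0-W)L,(m_0+W)L]$.

Fix $i\le l<j$. Let $S<S'$ be the two positions occupied by items $l$ and $l+1$, and let $\Delta=S'-S$. By the exchange property,
$$\mathbb E[g(\pi(l+1))-g(\pi(l))]=\theta\,\mathbb E[g(S')-g(S)]\ge\frac\theta L\Big(\mathbb E\Delta-2\,\mathbb E\big[\Delta\,\mathbf 1\{\{S,S'\}\not\subset J\}\big]\Big). \tag{3}$$
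Both $l$ and $l+1$ lie within $11L$ of $m_0L$. By (2), $\mathbb E\Delta^2\lesssim L^2$, and the event in (3) has probability at most $6e^{11-W}$. By Cauchy–Schwarz, the last expectation in (3) is at most $CLe^{-W/2}$.

For the main term, write $\pi(l)=\frac{n+1}2+\frac12\sum_{b\ne l}X_{bl}$. With $h$ as in Lemma C.1,
$$\theta\,\mathbb E\Delta=\mathbb E[\pi(l+1)-\pi(l)]=\tfrac12\big(h(l)+h(n-l)\big).$$
The function $y\coth y$ is convex, and its derivative is at least $c\min(y,1)$ for $y>0$. Thus $h(s)\ge c\min(\beta s,1)$. One of $l$ and $n-l$ is at least $n/2$, and $\theta\le\beta/2$, so $\mathbb E\Delta\ge c\min(n,1/\beta)$. Since also $\Delta\ge1$, we have $\mathbb E\Delta\ge cL$.

For large enough $W$, the right side of (3) is at least $c\theta$. Summing over $l$ and using $\theta\ge c\min(\beta,1)$ proves the lemma. ∎

### A.3 Proof of Theorem 3.3

Fix an even integer $t$. A *pseudo-expectation* is a linear functional $\widetilde{\mathbb E}$ on forms of degree $t$ in $v\in\mathbb R^d$ that is nonnegative on squares and satisfies $\widetilde{\mathbb E}\|v\|^t=1$. Evaluation at a unit vector is an example. Linear optimization over these functionals is a semidefinite program of size $d^{O(t)}$. Write
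$$|z|_{\widetilde{\mathbb E}}=(\widetilde{\mathbb E}\langle v,z\rangle^t)^{1/t}.$$

This is a seminorm. Indeed, its $t$-th power is nonnegative, even and homogeneous. That power is also convex, since its second derivative in direction $y$ is $t(t-1)\widetilde{\mathbb E}[(\langle v,z\rangle^{t/2-1}\langle v,y\rangle)^2]$.

Moreover, $\widetilde{\mathbb E}$ has absolute value at most $1$ on every monomial. For squared monomials, this follows by expanding $\|v\|^t$. For the others, it then follows by Cauchy–Schwarz.

**Lemma A.1 (Filtering).** *Let $0<\rho\le1/4$, $2^{-t}\le\rho^5$ and $B\ge1$. Suppose that $z_1,\dots,z_N\in\mathbb R^d$, a set $I\subset[N]$ with $|I|\ge\rho N$, and a vector $m$ satisfy*
$$\frac1{|I|}\sum_{i\in I}|z_i-m|_{\widetilde{\mathbb E}}^t\le B^t\quad\text{for every pseudo-expectation.} \tag{4}$$
*Given the points, $\rho$, $t$ and $B$, an algorithm running in time $\mathrm{poly}(N,d^t)$ outputs $\widehat m$ with $\|\widehat m-m\|\le204B$ with probability at least $\rho^{O(\log(1/\rho))}$.*

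*Proof.* Maintain weights $\omega_i\in[0,1]$, initially all $1$, and write $|\omega|$ for their sum. Repeat the following steps, returning $0$ if all weights vanish.

1. Maximize $|\omega|^{-2}\sum_{i,j}\omega_i\omega_j|z_i-z_j|_{\widetilde{\mathbb E}}^t$ to within $B^t$. If the value found is at most $(100B)^t$, return the weighted mean. Otherwise, let $|\cdot|$ be the resulting seminorm, and let $\mathbb B(y,s)$ denote its closed balls.
2. If some data point $y$ has $\omega(\mathbb B(y,20B))\ge(1-\rho/4)|\omega|$, *reweight*. That is, put $\tau_i=|z_i-y|^t$ and multiply each positive $\omega_i$ by $1-\tau_i/\max_{j:\omega_j>0}\tau_j$.
3. If there is no such point, *cut*. With probability $\rho$, choose a uniformly random data point $y$ and delete all weight outside $\mathbb B(y,4B)$. Otherwise, choose a data point $y$ maximizing $\omega(\mathbb B(y,12B))$ and delete all weight outside $\mathbb B(y,20B)$.

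Every iteration sets some positive weight to zero, so there are at most $N$ iterations.

Call a cut *correct* in either of two cases:

- $\omega(\mathbb B(m,6B))\le|\omega|/2$, the first option is taken, and $|y-m|\le2B$;
- $\omega(\mathbb B(m,6B))>|\omega|/2$ and the second option is taken.

In the first case, the cut at least halves $|\omega|$. In the second, $\mathbb B(y,12B)$ holds more than half the weight, so it meets $\mathbb B(m,6B)$ and $|y-m|\le18B$. In both cases $\mathbb B(m,2B)$ is retained. By (4), a correct cut removes at most $2^{-t}|I|$ weight from $I$.

We claim that $\omega(I)\ge|I|/2$ as long as all cuts are correct. Suppose that this holds before an iteration. Then $|\omega|\ge\rho N/2$. Every cut multiplies $|\omega|$ by at most $1-\rho/4$. The number of cuts, including this iteration, is therefore at most
$$K_0=1+(4/\rho)\log(2/\rho)\le5/\rho^2 .$$

At a reweighting step, $\omega(\mathbb B(m,2B))\ge(\frac12-2^{-t})|I|>\rho|\omega|/4$, so $|y-m|\le22B$. By (4) and Minkowski's inequality,
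$$\sum_{i\in I}\omega_i\tau_i\le|I|(23B)^t.$$
Since Step 1 did not stop, the triangle inequality gives
$$\sum_i\omega_i\tau_i\ge|\omega|(50B)^t\ge|I|(50B)^t/2.$$
Thus at most a fraction $2^{1-t}$ of the weight removed by reweighting comes from $I$. The total loss from $I$ is at most $K_02^{-t}|I|+2^{1-t}N<|I|/2$, which proves the claim.

A run of correct cuts contains at most $\log_2(2/\rho)$ cuts of the first kind. When such a cut is required, it occurs with conditional probability at least $\rho^2/2$. A required cut of the second kind occurs with probability $1-\rho$. All cuts are therefore correct with probability at least
$$(\rho^2/2)^{\log_2(2/\rho)}(1-\rho)^{K_0}=\rho^{O(\log(1/\rho))}.$$

At termination, Jensen's inequality gives $\sum_i\omega_i\langle v,z_i-\widehat m\rangle^t\le|\omega|(101B)^t$ for every unit vector $v$. We restrict to $I$, and apply Minkowski's inequality and (4):
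$$|\langle v,\widehat m-m\rangle|\le(2/\rho)^{1/t}101B+2^{1/t}B\le204B.\qquad∎$$

We now prove the theorem.

**Step 1. Estimate the feature mean.** Put $\rho=\alpha/4$, and let $t$ be the least even integer with $2^{-t}\le\rho^5$. Let $d=n(n+1)$ and $m=\mathbb E_{M_{\sigma,\beta}}z$. By (1) and Lemma C.3, every pseudo-expectation satisfies
$$\mathbb E_{M_{\sigma,\beta}}|z-m|_{\widetilde{\mathbb E}}^t\le(Ct)^{t/2}.$$
Conditioning on $E$ at most doubles this bound.

The distribution $P$ contains $M_{\sigma,\beta}(\cdot\mid E)$ as a component of weight at least $\alpha/2$. Draw $N=(n/\alpha)^{O(t)}$ samples, and let $I$ index those from this component. The entries of $(z-m)^{\otimes t}$ lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\alpha/2$, we have $|I|\ge\rho N$ and the average of every entry over $I$ is within $d^{-t}$ of its expectation. Since pseudo-expectations are bounded on monomials, (4) holds with $B=C\sqrt t$.

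Repeat Lemma A.1 independently $\rho^{-O(\log(1/\rho))}$ times. Except with a further probability $\alpha/2$, some output satisfies $\|\widehat m-m\|^2\lesssim t$.

**Step 2. Convert each output to rankings.** The vectors $\Psi(i)$ can be computed by tracking one item's rank under sequential generation. Choose $r(a)$ to minimize $\|\widehat m_a-\Psi(i)\|$ over $i$. Then
$$\|\Psi(r(a))-\Psi(\sigma(a))\|\le2\|\widehat m_a-m_a\|.$$
For the successful output, Lemma 3.2 gives an absolute constant $C_1$ with
$$\sum_a\min\big(1,\beta|r(a)-\sigma(a)|\big)^2\le C_1t .$$
At most $C_1t$ summands equal $1$. Enumerate the $n^{O(t)}$ vectors $r'\in[n]^n$ that differ from $r$ in at most $C_1t$ entries. The vector that corrects exactly those entries satisfies $\beta^2\|r'-\sigma\|^2\le C_1t$.

For each $r'$, output the ranking $\sigma_0$ obtained by sorting its entries. By the rearrangement inequality, $\sigma_0$ is a nearest ranking to $r'$. Hence $\|\sigma_0-\sigma\|\le2\|r'-\sigma\|$. ∎

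## Appendix B. Omitted Proofs for Section 4

### B.1 Proof of Proposition 4.1

Relabel the items so that $\sigma$ is the identity. Let $\mathcal D$ be the set of pairs $a<b$ reversed by $\sigma_0$. Let $R_a$ and $L_a$ count those in which $a$ is the smaller and the larger element, respectively. Since $a-\sigma_0(a)=L_a-R_a$,
$$\|\sigma-\sigma_0\|^2=2\sum_aa\,(a-\sigma_0(a))=2\sum_{(a,b)\in\mathcal D}(b-a).$$
For fixed $a$, the gaps $b-a$ are distinct positive integers, so their sum is at least $R_a^2/2$. The same argument applies to $L_a$. Therefore
$$\sum_a(R_a+L_a)^2\le4\|\sigma-\sigma_0\|^2.$$

The two models have the same normalizing constant, so their log-likelihood ratio is
$$\ell=\log\frac{M_{\sigma,\beta}}{M_{\sigma_0,\beta}}=\beta\sum_{(a,b)\in\mathcal D}X_{ab}.$$
Let $\mathbb E_0$ denote expectation under $M_{\sigma_0,\beta}$. Theorem 3.1 gives
$$\log\mathbb E_0e^{\lambda(\ell-\mathbb E_0\ell)}\le C\lambda^2r^2\qquad(\lambda\in\mathbb R).$$
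As $\mathbb E_0e^\ell=1$, we have $-Cr^2\le\mathbb E_0\ell\le0$. Consequently $\mathbb E_0e^{3|\ell|}\le2e^{Cr^2}$.

The degree-$D$ Taylor polynomial $T_D$ of the exponential satisfies
$$|e^y-T_D(y)|\le e^{|y|}\frac{|y|^{D+1}}{(D+1)!}\le2^{-D-1}e^{3|y|}.$$
For $p_0=T_D(\ell/2)$ and a suitable $D=O(r^2+\log(1/\varepsilon))$, it follows that
$$\Big\||p_0|\sqrt{M_{\sigma_0,\beta}}-\sqrt{M_{\sigma,\beta}}\Big\|^2\le\mathbb E_0(p_0-e^{\ell/2})^2\le4^{-D}e^{Cr^2}\le\varepsilon^2/4 .$$
Passing to $p=p_0/(\mathbb E_0p_0^2)^{1/2}$ at most doubles the distance. ∎

### B.2 Proof of Theorem 4.2

**Step 1. The class contains a good approximation.** If $|\beta-\beta'|\le\varepsilon^2/n^2$, then $|\log(M_{\sigma,\beta}/M_{\sigma,\beta'})|\le\varepsilon^2/2$. If $\beta\ge\log(n/\varepsilon^2)$, sequential generation gives
$$M_{\sigma,\beta}(\sigma)\ge(1-e^{-\beta})^n\ge1-\varepsilon^2.$$
We can therefore round an optimal mixture to $P^\circ=\sum_jw_jM_j$, with every $\beta_j\in\mathcal B$ and
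$$\eta:=H(P,P^\circ)\le\mathrm{OPT}_k(P)+C\varepsilon .$$

Let $E=\{\pi:P(\pi)\ge P^\circ(\pi)/4\}$. Outside $E$, we have $(\sqrt{P^\circ}-\sqrt P)^2\ge P^\circ/4$, so $P^\circ(E^c)\le4\eta^2$. Call $j$ *good* if $w_j\ge\varepsilon^2/k$ and $M_j(E)\ge1/2$. The other components have total weight at most $\varepsilon^2+8\eta^2$.

For every good $j$, we have $P\ge\alpha M_j$ on $E$. With probability at least $1-k\alpha\ge0.99$, Theorem 3.3 succeeds for all good components. Proposition 4.1 then supplies $Q_j\in\mathcal Q$ with $H(Q_j,M_j)\le\varepsilon$. Choose arbitrary $Q_j\in\mathcal Q$ for the remaining components. Joint convexity of $H^2$ gives
$$H^2\Big(\sum_jw_jQ_j,P^\circ\Big)\le3\varepsilon^2+16\eta^2 .$$
After mixing in a member of $\mathcal R$ with weight $\varepsilon^2$, we obtain a strictly positive $Q\in\mathcal Q$ with
$$\eta_1:=H(P,Q)\lesssim\mathrm{OPT}_k(P)+\varepsilon.$$

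**Step 2. Maximum likelihood finds a comparable member.** We use the bounded-ratio argument for convex models; see van de Geer (1996) and Baraud and Birgé (2018). The class $\mathcal Q$ lies in a linear space of dimension $K\le|\mathcal R|n^{O(D)}$. For $Q'\in\mathcal Q$, let
$$T_{Q'}=\frac{Q-Q'}{Q+Q'}\in[-1,1].$$
The condition $T_{Q'}(\pi)>s$ is equivalent to $(1-s)Q(\pi)-(1+s)Q'(\pi)>0$. These functions of $(\pi,s)$ lie in a space of dimension at most $K+1$. By Lemma C.4, $CK/\varepsilon^4$ fresh samples estimate every $\mathbb E_PT_{Q'}$ to within $\varepsilon^2$, with probability at least $0.99$.

Put $T=T_{\widehat Q}$. Since $(Q+\widehat Q)/2\in\mathcal Q$, the sample average of
$$\log(1-T)=\log\frac{2\widehat Q}{Q+\widehat Q}$$
is at least $-\varepsilon^2$. Using $\log(1-T)\le-T$, we conclude that $\mathbb E_PT\le2\varepsilon^2$.

Let $\Delta=\sum_\pi(Q-\widehat Q)^2/(Q+\widehat Q)$. Then
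$$\mathbb E_QT=\Delta/2,\qquad \mathbb E_QT^2\le\Delta,\qquad H^2(Q,\widehat Q)\le\Delta.$$
Write $Q-P=2\sqrt Q(\sqrt Q-\sqrt P)-(\sqrt Q-\sqrt P)^2$. Cauchy–Schwarz gives
$$\Delta/2\le2\varepsilon^2+2\eta_1\sqrt\Delta+\eta_1^2 .$$
Thus $\sqrt\Delta\le5\eta_1+2\varepsilon$, and $H(P,\widehat Q)\le6\eta_1+2\varepsilon$.

**Step 3. Bound the running time.** Theorem 3.3 gives $|\mathcal R|\le(nk/\varepsilon)^{O(\log(k/\varepsilon))}$.

An entry of $\mathbb E_R[xx^\top]$ involves at most $4D$ items. Under sequential generation, record for each of these items either its rank among the remaining items or the position where it was placed. This is a Markov chain with at most $(2n)^{4D}$ states at each step. Dynamic programming computes the entry in time $n^{O(D)}$, also when we condition on a prefix.

We may therefore replace $x$ by a basis of the same function space that is orthonormal in $L^2(R)$. The class becomes
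$$\{\pi\mapsto\langle A,G(\pi)\rangle:A\succeq0,\ \operatorname{tr}A=1\},$$
where $G(\pi)\succeq0$ is a computable block-diagonal matrix of order $K_1\le|\mathcal R|n^{O(D)}$. Imposing $A\succeq\varepsilon^2I/(4K_1)$ lowers the maximum average log-likelihood by at most $\varepsilon^2/2$. On this set, the objective is concave and $(4K_1/\varepsilon^2)$-Lipschitz in Frobenius norm. Projected gradient ascent reaches the required accuracy in time polynomial in $K_1$, $1/\varepsilon$ and the sample size.

Finally, the same dynamic program gives the $\widehat Q$-probability of every prefix. Hence we can evaluate $\widehat Q$ and sample from it one position at a time. ∎

### B.3 Proof of Theorem 4.4

Let $\delta=(\gamma/n)^C$ and $\zeta=\gamma^2/(100n^2)$. There are $k\le1/\gamma$ components. By Theorem 4.2, with probability at least $0.9$, we obtain $\widehat Q$ with $\|\widehat Q-P\|_1\le\delta$ in the stated time. We show that one fresh sample from $M_j$ now determines its parameters.

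**Step 1. The estimate is accurate near a typical sample.** Call $\pi$ *regular for $j$* if
$$\Big|\frac{\widehat Q(\pi)}{w_jM_j(\pi)}-1\Big|\le\zeta.$$
At an irregular point, either $|\widehat Q-P|\ge\zeta\gamma M_j/2$, or $M_i\ge\zeta\gamma M_j/2$ for some $i\ne j$. The irregular points therefore have $M_j$-probability at most $2k\delta/(\zeta\gamma)$.

Put $\Lambda=\log(n/\zeta)$. Call two rankings neighbors if they differ by moving one item at most $4\Lambda/\beta_j$ places. Their $M_j$-probabilities differ by a factor of at most $e^{4\Lambda}$. Each ranking has at most $n^2$ neighbors, including itself. For large enough $C$, a sample $\pi\sim M_j$ has an irregular neighbor with probability at most
$$n^2e^{4\Lambda}\cdot\frac{2k\delta}{\zeta\gamma}\le\zeta .$$
By Lemma C.2, every item is displaced by less than $\Lambda/\beta_j$, except with probability $2\zeta$. Assume that neither failure occurs.

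**Step 2. Decode the sample.** Obtain $\pi'$ by exchanging the first two items of $\pi$, and set
$$\widehat\beta=|\log(\widehat Q(\pi')/\widehat Q(\pi))|.$$
Regularity gives $|\widehat\beta-\beta_j|\le3\zeta\le\beta_j/10$, where we used $\beta_j\ge\gamma$.

If two items are more than $3\Lambda/\widehat\beta$ positions apart, then $\pi$ orders them as $\sigma_j$ does. Otherwise, move one of them immediately before the other, and also immediately after it. Both resulting rankings are neighbors of $\pi$, and their $M_j$-probabilities have ratio $e^{\pm\beta_j}$. The one with the larger $\widehat Q$-probability thus orders the pair as $\sigma_j$ does. This determines $\sigma_j$.

Set $\widehat w=\widehat Q(\pi)/M_{\sigma_j,\widehat\beta}(\pi)$. Then $|\log(\widehat w/w_j)|\le2\zeta n^2$, which implies $|\widehat w-w_j|\le\gamma$.

**Step 3. Collect the components.** Decode $\lceil\gamma^{-1}\log(100/\gamma)\rceil$ fresh samples. Every component is represented except with probability $0.01$. Every sample is decoded correctly except with probability $0.03$.

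Two components with the same center must have $|\beta_i-\beta_j|>1/n^2$, since their overlap would otherwise be at least $e^{-1/2}$. We merge outputs that have the same center and values of $\widehat\beta$ within $6\zeta$. Exactly one output per component remains. ∎

## Appendix C. Useful Lemmas

**Lemma C.1 (Mallows, 1957).** *Let $0<\beta<\infty$ and $s=\sigma(b)-\sigma(a)>0$. Under $M_{\sigma,\beta}$,*
$$\mathbb EX_{ab}=h(s):=(s+1)\coth\frac{\beta(s+1)}2-s\coth\frac{\beta s}2 .$$

**Lemma C.2 (Bhatnagar and Peled, 2015).** *Under $M_{\sigma,\beta}$ with $0<\beta<\infty$, every item $a$ and every $s>0$ satisfy*
$$\mathbb P(|\pi(a)-\sigma(a)|\ge s)\le2e^{-\beta s}.$$

**Lemma C.3 (Diakonikolas et al., 2025).** *Suppose that a centered random vector $Y\in\mathbb R^d$ satisfies $\mathbb Ee^{\langle v,Y\rangle}\le e^{s^2\|v\|^2}$ for all $v$. For every even $t$, the polynomial*
$$(Cs^2t)^{t/2}\|v\|^t-\mathbb E\langle v,Y\rangle^t$$
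*is a sum of squares.*

**Lemma C.4 (VC Bound; see van der Vaart and Wellner, 1996).** *Let $\mathcal F$ be a class of $[-1,1]$-valued functions on a finite set. Suppose that their subgraphs are positivity sets of functions from one vector space of dimension $K$. With probability at least $0.99$, the averages over $N$ independent, identically distributed samples are all within $C\sqrt{K/N}$ of their expectations.*
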